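# Balanced k-Means Can Have No Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Means Maximum Entropy Exploration (KME) estimates entropy with a clustering rule that moves centers toward cluster means and equalizes cluster probabilities by subtracting weights from Euclidean distances. We show that these two goals can be incompatible. For every $K$, we construct a smooth positive density on the disc on which the rule has no fixed point for any number of clusters $2\le k\le K$. The expected update is bounded away from zero over all centers and weights, and this persists under small perturbations and on large samples. For two clusters, examples exist in every even dimension, arbitrarily close to the uniform density on a ball. In odd dimensions, every density with bounded support has a fixed point for every $k$.

## 1 Introduction

When rewards are sparse, a reinforcement learning agent can explore by maximizing the entropy of the states it visits (Hazan et al., 2019). This calls for an entropy estimate that is cheap to update.

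Nedergaard and Cook (2022) obtain one from a balanced variant of online k-means. They prove a density estimate and an approximate entropy bound for additively-weighted Voronoi diagrams with equally probable clusters, under geometric conditions on the diagram. They assume that their algorithm produces a balanced diagram, and leave open the characterization of the diagrams it forms. The natural way to improve these conditional results is to prove that the algorithm approaches a fixed point, and then to study the geometry of fixed points.

Here, we show that this program fails at its first step. Fixed points need not exist, whether stable or unstable, even for smooth positive planar densities and arbitrarily many clusters. We also determine the dimensions in which a general existence theorem holds.

## 2 Related work

Fixed points of ordinary k-means are centroidal Voronoi tessellations, which can be found by minimizing an energy (Du et al., 1999). An energy is also available when weights are subtracted from *squared* distances (Aurenhammer et al., 1998; Borgwardt et al., 2013; Cohen-Addad et al., 2017). For unsquared distances, balancing weights exist for any distinct centers in dimension at least two (Geiß et al., 2013; Hartmann, 2017), but the centers need not be the cluster means.

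Balancing competitive learning by a bias goes back to DeSieno (1988). Some related learning rules are known to have no energy function (Erwin et al., 1992), which by itself does not exclude fixed points. We know of no earlier existence or nonexistence theorem for fixed points of the KME rule in dimension two or more.

We borrow three techniques. Theorem 1 uses equivariant Lyapunov–Schmidt reduction (Golubitsky et al., 1988). Theorem 2 uses the rapid oscillations of Nash (1954). Theorem 3 applies the Lefschetz theorem to balanced partitions parametrized by configuration space, a parametrization used for equipartition problems by Karasev et al. (2014).

## 3 Background

**Weighted Voronoi diagrams.** Centers $\mu_1,\dots,\mu_k\in\mathbb R^d$ and weights $w_1,\dots,w_k\in\mathbb R$ define clusters $c_1,\dots,c_k$. A point $x$ belongs to the cluster minimizing $\|x-\mu_j\|-w_j$, with ties broken by index. The diagram is *balanced* for a probability measure $P$ if $P(c_j)=1/k$ for all $j$. In particular, a balanced diagram has distinct centers.

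**Clustering in KME.** A sample $x\in c_j$ moves $\mu_j$ by $\alpha(x-\mu_j)$ and increments a count $n_j$. The weights are $w_j=\kappa(\frac1k\sum_i n_i-n_j)$. For a fresh sample from $P$, the expected changes of $\mu_j$ and $w_j$ are therefore
$$\alpha\int_{c_j}(x-\mu_j)\,dP\qquad\text{and}\qquad\kappa\Big(\frac1k-P(c_j)\Big).$$

## 4 Approach

We measure the expected update with the two step sizes divided out. All proofs are in the appendix.

**Definition 1.** The *drift* of a diagram is
$$\Delta_P(\mu,w)=\sum_{j=1}^k\Big\|\int_{c_j}(x-\mu_j)\,dP\Big\|+\sum_{j=1}^k\Big|P(c_j)-\frac1k\Big|.$$
A *fixed point* is a diagram with zero drift, that is, a balanced diagram whose centers are its cluster means.

### 4.1 Any number of clusters in the plane

**Theorem 1.** For every $K\ge2$ there are a probability measure $P$ with a smooth positive density on the closed unit disc and a number $\delta>0$ such that
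$$\Delta_P(\mu,w)\ge\delta\qquad\text{for all }2\le k\le K\text{ and all }\mu,w.$$
The same bound holds for every probability measure on the disc in some weak neighborhood of $P$.

(See Appendix A.2.) The bound thus holds almost surely for all sufficiently large i.i.d. samples. A batch algorithm that balances exactly and then moves the centers to their means travels a total distance of at least $k\delta$ at every iteration, from every initialization with distinct centers.

The example consists of a tiny heavy core and a light ring. Every cluster must reach the core to collect its mass, which forces $w_j\approx\|\mu_j\|$ up to a common constant. The clusters that reach the ring then obey equations that do not involve the other clusters. For a uniform ring, these equations have finitely many solutions up to rotation. We perturb the ring so that each solution feels a torque that vanishes at no angle.

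### 4.2 Two clusters in even dimensions

For two clusters, no concentration of mass is needed.

**Theorem 2.** Let $d$ be even and let $p_0$ be a continuous, positive, rotation-invariant density on the closed unit ball of $\mathbb R^d$. There are smooth functions $g,h$, compactly supported in the open ball, such that for all sufficiently small $\varepsilon>0$, the function $p_0+\varepsilon g+\varepsilon^2h$ is a probability density with no fixed point for $k=2$.

(See Appendix A.3.) Taking $p_0$ to be a truncated Gaussian gives strongly log-concave examples.

### 4.3 Odd dimensions

**Theorem 3.** If $d$ is odd, every probability density with bounded support in $\mathbb R^d$ has a fixed point for every $k\ge2$.

(See Appendix A.4.) So the restriction to even dimensions in Theorems 1 and 2 is necessary.

## 5 Discussion and conclusion

Our results do not contradict the conditional theorems of Nedergaard and Cook (2022), and they say nothing about exploration performance. They show that those theorems cannot be completed by a general convergence theorem to a balanced diagram with centers at the means. An unconditional analysis must handle clusterings whose drift never vanishes, restrict the distribution, or change the rule, for example by squaring the distances.

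The density in Theorem 1 depends on $K$, and we give no estimate of $\delta$. We do not know whether one density can lack fixed points for infinitely many $k$. Existence for $k\ge3$ in even dimensions $d\ge4$ also remains open.

## Appendix: Proofs

### A.1 Compactness

We allow the assignment cost $\|x-\mu_j\|^s-w_j$ with $s\in[1,2]$. Only Appendix A.4 uses $s\ne1$. Call $P$ *diffuse* for $s$ if it gives zero mass to every tie set
$$\{x:\|x-a\|^s-\|x-b\|^s=t\},\qquad a\ne b.$$
Tie sets include all hyperplanes. For $d\ge2$ they are Lebesgue null, since the function above is analytic and nonconstant on the connected set $\mathbb R^d\setminus\{a,b\}$.

If $w_i\le w_j$, then $c_i$ lies on the same side as $\mu_i$ of the hyperplane $H$ bisecting $\mu_i$ and $\mu_j$. With $e$ the unit normal pointing to that side,
$$\int_{c_i}\operatorname{dist}(x,H)\,dP=\Big\langle e,\int_{c_i}(x-\mu_i)\,dP\Big\rangle+\tfrac12P(c_i)\|\mu_i-\mu_j\|.\tag{1}$$

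**Lemma 1.** Fix $k$. Let $P_l\to P$ weakly on a closed ball, let $s_l\to s$, and suppose $P$ is diffuse for $s$. Any sequence of diagrams with $\sum_jw_j=0$ whose drift for $(P_l,s_l)$ tends to zero has a subsequence converging to a fixed point for $(P,s)$.

Proof. Cluster masses tend to $1/k$, so the centers are bounded. Every cluster meets the ball, so the weights are bounded. Pass to a convergent subsequence.

Suppose two centers have the same limit. Along a further subsequence their weights are ordered and their bisectors converge to a hyperplane $H$. The right side of (1) tends to zero, which forces $P(H)\ge1/k$, a contradiction. Hence the limiting centers are distinct. The cluster indicators converge locally uniformly off a closed $P$-null set, so cluster masses and moments converge. $\square$

In particular, if a diffuse $P$ has no fixed point, then the drift has a positive lower bound on a weak neighborhood of $P$.

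### A.2 Proof of Theorem 1

Identify $\mathbb R^2$ with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$ and polar coordinates $x=re^{\mathrm i\varphi}$. Ties will have zero mass, so we take clusters to be closed.

Let $I=[1,r_1]$, where $r_1\in(1,2]$ is fixed later. For $0<\lambda<1/40$ and a continuous function $q(r,\varphi)$ on the annulus $r\in I$, put
$$\nu_{\lambda,q}=\lambda\Big[(\tfrac12-\bar q)\,d\varphi\big|_{r=1}+q\,r^{-1}\,dr\,d\varphi\Big],\qquad\bar q=\frac1{2\pi}\iint q\,dr\,d\varphi.$$
Call $q$ *admissible* if $q\ge0$ and $\bar q\le1/4$. Then $\nu=\nu_{\lambda,q}$ is a positive measure that vanishes on tie sets, and its mass is at most $\int|x|\,d\nu=\pi\lambda<1/10$.

An *anchored point* of $\nu$ is a tuple $z=(\mu_1,\dots,\mu_m)$ of nonzero centers, $2\le m\le K$, whose clusters for the weights $w_j=|\mu_j|$ satisfy
$$\mu_j=\int_{c_j}x\,d\nu\qquad(1\le j\le m).\tag{2}$$
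Write $h_j(x)=|x-\mu_j|-|\mu_j|$. We have $h_j(x)\le|x|$, with equality only on the ray opposite to $\mu_j$. The centers of an anchored point have distinct directions, because of two centers on the same ray, the shorter has a cluster contained in a line.

**Proposition 1.** There are $\lambda_0\in(0,1/(40K))$, an interval $I$ and an admissible $q$ such that, for every $\lambda\in\Lambda=\{2\lambda_0,\dots,K\lambda_0\}$, the measure $\nu_{\lambda,q}$ has no anchored point and $\int x\,d\nu_{\lambda,q}\ne0$.

We first deduce Theorem 1 from this proposition, and then prove it.

#### A.2.1 Reduction to anchored points

Consider a diagram with between $2$ and $K$ distinct centers, all in the disc $|x|\le1/8$. Call it *compatible* with $\nu$ if no cluster lies in a line and each $\mu_j$ is the mean of a probability measure on $c_j$ that dominates $\nu|_{c_j}$. Anchored points are compatible, since every cluster contains the origin and the missing mass can be placed there.

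**Lemma 2.** If $q$ is admissible, every cluster of a diagram compatible with $\nu=\nu_{\lambda,q}$ has a complement of $\nu$-mass at least $\lambda^2/(4K)$.

Proof. Let $\beta=\nu(\mathbb C\setminus c_1)$. We may assume $\beta\le\lambda/8$. Fix $j\ne1$ and write $\mu_j-\mu_1=Le$ with $|e|=1$ and $0<L\le1/4$. No cluster lies in a line, so $w_1-w_j=L\cos\gamma$ for some $\gamma\in(0,\pi)$.

On the open cone with apex $\mu_j$, axis $e$ and half-angle $\gamma$, we have $|x-\mu_1|>|x-\mu_j|+L\cos\gamma$. This cone misses $c_1$ and contains an arc of the unit circle of length at least $\gamma$. Hence $0<\gamma\le4\beta/\lambda\le1/2$.

Let $x\in c_j$ and $y=\langle e,x-\mu_j\rangle$. Then $|x-\mu_1|\ge|x-\mu_j|+L\cos\gamma$. Squaring gives
$$y\ge-\tfrac L2\sin^2\gamma\ge-\gamma^2/8.$$
The same inequality shows that the angle between $x-\mu_1$ and $e$ is at most $\gamma$. So if $|x|\ge1$, then $y\ge(7/8)^2-1/4>1/2$. By compatibility $y$ has mean zero, and therefore
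$$\nu(c_j)\le\gamma^2/4\le4\beta^2/\lambda^2.$$
Summing over $j\ne1$ gives $0<\beta\le4K\beta^2/\lambda^2$. $\square$

**Lemma 3.** Let admissible functions $q_l$ converge uniformly to $q$. Take diagrams compatible with $\nu_{\lambda,q_l}$ whose centers converge, not all to zero, and for which
$$w_j-|\mu_j|\to0,\qquad\mu_j-\int_{c_j}x\,d\nu_{\lambda,q_l}\to0.$$
Then the nonzero limiting centers form an anchored point of $\nu_{\lambda,q}$. The other clusters eventually miss the annulus.

Proof. Suppose two centers have the same limit. Apply (1) to the probability measure on the cluster with the smaller weight. Since $\nu_{\lambda,q}$ vanishes on lines, the $\nu_{\lambda,q_l}$-mass of that cluster tends to zero. So the common limit is zero, and the nonzero limits are distinct.

A center tending to zero has limiting cost $|x|$, and loses almost everywhere to any nonzero center. Dominated convergence now gives (2) for the nonzero limits. By Lemma 2 there are at least two of them. Their directions differ, so $\min_jh_j(x)<|x|$ on the whole compact annulus. This proves the last claim. $\square$

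Assume Proposition 1. Complete $\nu_{\lambda_0,q}$ to a probability measure $P_\varepsilon$ by adding uniform mass on the disc $|x|\le\varepsilon$. Suppose that, for some $2\le k\le K$, it has fixed points along a sequence $\varepsilon\to0$. Outside the small disc, $kP_\varepsilon$ equals $\nu=\nu_{k\lambda_0,q}$, which has mass less than one. So every cluster meets the small disc.

Shift the weights so that the 1-Lipschitz function $\min_j(|x-\mu_j|-w_j)$ vanishes at the origin. Then
$$\big|w_j-|\mu_j|\big|\le2\varepsilon,\qquad\Big|\mu_j-\int_{c_j}x\,d\nu\Big|\le\varepsilon,\qquad\sum_j\mu_j=\int x\,d\nu\ne0.$$
For small $\varepsilon$ these diagrams are compatible with $\nu$. Lemma 3 produces an anchored point, a contradiction.

Thus some $P_\varepsilon$ has no fixed point for any $2\le k\le K$. By Lemma 1, the drift is bounded below on a weakly open neighborhood of $P_\varepsilon$ among probability measures on the disc of radius 2. This neighborhood contains a smooth positive density. Rescaling gives Theorem 1.

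#### A.2.2 Anchored points of the uniform ring

**Clusters cut the circle into arcs.** Take nonzero centers in $|x|\le1/8$ with distinct directions, and weights $w_j=|\mu_j|$. If two centers are $o\pm fe$, with $|e|=1$ and $f>0$, their tie set is
$$x(s)=o+(a_0\cosh s+\mathrm ib_0\sinh s)e,\qquad a_0^2+b_0^2=f^2,\quad b_0>0.\tag{3}$$
Where $|x(s)|=1$ we have $f|\sinh s|\ge3/4$. Also $|x'|\le f\cosh s$, so at such a point
$$\langle x,x'\rangle=f^2\sinh s\cosh s+\langle o,x'\rangle$$
has the sign of $s$. Thus $h_i-h_j$ has exactly two zeros on the unit circle, both simple. For fixed $j$, the arcs $\{h_j\le h_i\}$ all omit $-\mu_j/|\mu_j|$. So $c_j$ meets the circle in a single arc, possibly empty or a point.

**Classification.** Let $z$ be an anchored point of $\nu_{\lambda,0}$, labeled counterclockwise. If arc $j$ has midpoint $u_j=e^{\mathrm i\xi_j}$ and half-angle $\theta_j$, then
$$\mu_j=\rho_ju_j,\qquad\rho_j=\lambda\sin\theta_j,\qquad\sum_j\theta_j=\pi.$$
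At both ends of the arc, $h_j$ equals $G(\theta_j)$, where
$$G(\theta)=|e^{\mathrm i\theta}-\lambda\sin\theta|-\lambda\sin\theta.$$
So the $G(\theta_j)$ have a common value $\eta\in(0,1)$. Squaring gives
$$2\lambda f_\eta(\theta_j)=1-\eta^2,\qquad f_\eta(\theta)=\sin\theta\,(\cos\theta+\eta).\tag{4}$$
Put $D_j=\eta+\rho_j$. Implicit differentiation gives
$$G'(\theta_j)=-\lambda f_\eta'(\theta_j)/D_j,\qquad\partial_\lambda G(\theta_j)=-f_\eta(\theta_j)/D_j.$$

On the interval where $f_\eta>0$, its derivative $2\cos^2\theta+\eta\cos\theta-1$ has exactly one zero. Hence the half-angles take at most two values. If they take two values $\theta\ne\theta'$, then $G'$ is nonzero at both, and $f_\eta(\theta)=f_\eta(\theta')$ becomes
$$\eta\cos\frac{\theta+\theta'}2=-\cos(\theta+\theta')\cos\frac{\theta-\theta'}2.\tag{5}$$
This forces $\pi/2<\theta+\theta'<\pi$. So $\sin\theta\ne\sin\theta'$, $m\ge3$, and one of the two values occurs only once. There are therefore two types of anchored point:

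- *Regular:* all half-angles equal $\pi/m$.
- *Irregular:* $m\ge3$, cluster 1 has half-angle $\theta'=\pi-(m-1)\theta$, and the others have half-angle $\theta\ne\theta'$.

**Choice of $\lambda_0$.** In the irregular case, (4) and (5) express $\lambda$ as a smooth function $L_m(\theta)$ on an open set. Exclude its critical values and its values on $\pi\mathbb Q$. These form a null set by Sard's theorem. Differentiating $G(\theta)=G(\theta')$ along $\lambda=L_m(\theta)$ shows that, for the remaining $\lambda$,
$$G'(\theta)+(m-1)G'(\theta')=L_m'(\theta)\big(\partial_\lambda G(\theta')-\partial_\lambda G(\theta)\big)\ne0.$$
In the regular case, $G'(\pi/m)=0$ for at most one $\eta$, and hence for at most one $\lambda$, which we also exclude.

Choose $\lambda_0$ so that $\Lambda$ avoids all excluded values. Then every anchored point of $\nu_{\lambda,0}$, $\lambda\in\Lambda$, satisfies
$$G'(\theta_j)\ne0\quad\text{for all }j,\qquad\sum_j\frac1{G'(\theta_j)}\ne0.\tag{6}$$
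The function $G(\theta)-G(\pi-(m-1)\theta)$ is analytic on $[0,\pi/(m-1)]$, and irregular points give simple zeros. So up to relabeling, the anchored points form finitely many circles under rotation. We call these circles, taken over all $\lambda\in\Lambda$, the *orbits*.

**Localization.** For small admissible $q$, every anchored point of $\nu_{\lambda,q}$ is close to an orbit with the same $m$. To see this, take a convergent sequence of anchored points with $q\to0$. If all centers tend to zero, then all $\sin\theta_j\to0$, so one arc fills the circle in the limit, contrary to Lemma 2. Otherwise Lemma 3 applies. No center can then tend to zero, since its cluster would miss the annulus and (2) would make the center exactly zero.

#### A.2.3 The torque

Fix a point $z_0$ on each orbit. Ties on the circle are simple and involve only adjacent arcs. So we can fix $r_1$ close enough to 1 that, for $z$ near any $z_0$, cluster $j$ meets the annulus in a region
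$$\varphi_{j-1}(r)\le\varphi\le\varphi_j(r),$$
with $\varphi_j$ analytic in $r$ and $z$. We call the curve $\varphi=\varphi_j(r)$ *edge $j$*. Define
$$\Phi(z;q)_j=\int_{c_j}x\,d\nu_{\lambda,q}-\mu_j,\qquad E(z;q)=\Phi(z;q)-\Phi(z;0),\qquad A=D_z\Phi(z_0;0).$$
The map $E$ is linear in $q$.

**Linearization.** Dots denote first variations. Suppose $A\dot z+E=0$, and write $E_j=(X_j+\mathrm iY_j)u_j$. Put $\dot\theta_j=(\dot\varphi_j(1)-\dot\varphi_{j-1}(1))/2$. In the polar coordinates $\mu_j=\rho_je^{\mathrm i\xi_j}$, the equation reads
$$\dot\rho_j=\lambda\cos\theta_j\,\dot\theta_j+X_j,\qquad\rho_j\dot\xi_j=\rho_j\frac{\dot\varphi_j(1)+\dot\varphi_{j-1}(1)}2+Y_j.\tag{7}$$
The variations of $h_j$ at the forward and backward ends of its arc are therefore
$$\dot h_j^\pm=G'(\theta_j)\dot\theta_j+\Big(\frac{\rho_j-\cos\theta_j}{D_j}-1\Big)X_j\mp\frac{\sin\theta_j}{D_j}Y_j,\qquad\dot h_j^+=\dot h_{j+1}^-.\tag{8}$$
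Summing the last equality over $j$ gives
$$\ell(E):=\sum_j\langle\ell_j,E_j\rangle=0,\qquad\ell_j=\frac{\sin\theta_j}{D_j}\,\mathrm iu_j.$$
If $E=0$, then $G'(\theta_j)\dot\theta_j$ is independent of $j$ and $\sum_j\dot\theta_j=0$. By (6), all $\dot\theta_j$ vanish. So $\ker A$ is spanned by the rotation $\mathrm iz_0$, and the range of $A$ is $\ker\ell$. Note that $\ell(\mathrm iz_0)>0$.

**Reduction to one equation.** From now on $q$ is a trigonometric polynomial in $\varphi$ of degree at most $2n$, with continuous coefficients in $r$. The integer $n$ is chosen in A.2.4 and depends only on the orbits and $I$. With the supremum norm on $q$, the map $\Phi$ is smooth.

For small $q$, the implicit function theorem gives a locally unique $z(q)$ and a real *torque* $\tau(q)$, both smooth in $q$, with
$$z(q)-z_0\perp\mathrm iz_0,\qquad\Phi(z(q);q)=\tau(q)\,\frac{\mathrm iz_0}{\ell(\mathrm iz_0)}.\tag{9}$$
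Write $q^t(r,\varphi)=q(r,\varphi+t)$. Every point near the orbit can be rotated into the slice in (9). So there is no anchored point near the orbit if $\tau(q^t)\ne0$ for all $t$.

Let $z',\tau',\tau''$ denote derivatives at $q=0$. We use three properties.

1. $\tau'(q)=\ell(E(z_0;q))$.
2. If $q$ does not depend on $\varphi$, then $\tau(q)=0$. Indeed, reflection in the axis of $\mu_1$, with the cyclic order of labels reversed, fixes $z_0$ and reverses $\mathrm iz_0$.
3. On a regular orbit, increasing $t$ by $2\pi/m$ rotates and relabels the solution of (9) for $q^t$. In particular, $\tau(q^t)$ has period $2\pi/m$.

#### A.2.4 Independent perturbations

The *shape* of edge $j$ at $z_0$ is the function $\psi_j(r)=\varphi_j(r)-\varphi_j(1)$. Edges between equal arcs are radial and have shape $0$. The remaining edges are edges $1$ and $m$ of irregular orbits. They are arcs of hyperbolas with $a_0\ne0$ in (3), and we call them *curved*.

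Distinct curved edges have distinct shapes. A hyperbolic arc determines its foci, and hence $\lambda$ and the ordered pair of adjacent half-angles. The two curved edges of one orbit have opposite orders. If two different orbits had the same $\lambda$ and the same two half-angles, their relations $\sum_j\theta_j=\pi$ would force $\theta\in\pi\mathbb Q$, which we excluded.

Define
$$J_j(r)=\langle\ell_j-\ell_{j+1},e^{\mathrm i\varphi_j(r)}\rangle,\qquad\chi_\lambda(r)=\frac{\sqrt{1+r^2/\lambda^2}-1}{r}.$$
Here $J_j$ is a real combination of $\cos\psi_j$ and $\sin\psi_j$, and $J_j(1)>0$. The functions $1$ and $\chi_\lambda$, $\lambda\in\Lambda$, are linearly independent, since the square roots have different branch points.

For each shape $\psi$, define finite-dimensional complex spaces $S_\psi\subseteq U_\psi$ of functions on $I$. Put
$$S_0=\operatorname{span}\{1,\chi_\lambda:\lambda\in\Lambda\},\qquad S_\psi=\operatorname{span}\{e^{\mathrm i\psi},e^{-\mathrm i\psi}\}\quad(\psi\ne0).$$
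Let $U_\psi$ be spanned by $S_\psi$ and the functions $J_j\dot\varphi_j$, over all edges of shape $\psi$ and all variations $\dot z$.

The difference of two distinct shapes is analytic and nonconstant. By the Riemann–Lebesgue lemma, the spaces $e^{\mathrm iN\psi}U_\psi$ are asymptotically orthogonal in $L^2(I)$ as $N\to\infty$. Fix $n\ge3$ with $n\equiv1\pmod{2\cdot K!}$ such that their sum is direct for $N=n$ and $N=2n$. We can then choose a continuous function $a$ so that $f\mapsto\int_Iaf\,dr$ is any prescribed linear functional on each summand.

Let $q_{N,a}=\operatorname{Re}(a(r)e^{\mathrm iN\varphi})$. For $N\in\{n,2n\}$, integration in $\varphi$ gives $E(z_0;q_{N,a})_j=V_j-V_{j-1}$, where
$$V_j=\frac{\lambda}{2\mathrm i}\left[\frac1{N+1}\int_Iae^{\mathrm i(N+1)\varphi_j}\,dr-\frac1{N-1}\overline{\int_Iae^{\mathrm i(N-1)\varphi_j}\,dr}\,\right].\tag{10}$$
Thus $\tau'(q_{N,a})=\sum_j\langle\ell_j-\ell_{j+1},V_j\rangle$. Replacing $q$ by $q^t$ multiplies $a$ by $e^{\mathrm iNt}$. We obtain the following freedom.

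$(\ast)$ *For any curved edge and any $V,V'\in\mathbb C$, we can arrange that $q_{N,a}^t$ has $V_j=V\cos Nt+V'\sin Nt$ on that edge, while $a$ annihilates the summands of all other shapes. In particular, we can add any sinusoid of frequency $N$ to $\tau'(q^t)$ on one irregular orbit, without changing it on other orbits and without changing integrals against $S_0$.*

#### A.2.5 The torque at second order

Let $W$ be the real space of functions $q_{n,a}$ such that $\int a\chi_\lambda\,dr=0$ for all $\lambda\in\Lambda$, and $\tau'(q_{n,a}^t)=0$ for all $t$ on all orbits. On regular orbits the second condition is automatic by property 3, since $m\nmid n$. For each orbit, define the symmetric bilinear form
$$M(q,\tilde q)=\frac1{2\pi}\int_0^{2\pi}\tau''(q^t,\tilde q^t)\,dt.$$

**Lemma 4.** On every orbit with $m\ge3$, the form $M$ is nonzero on $W$.

Proof. Let $q\in W$, and let $\tilde q=q_{n,b}$, where $b$ annihilates every $e^{\mathrm in\psi}S_\psi$. By (10), $E(z_0;\tilde q^t)=0$ on all orbits. So $\tilde q\in W$ and $z'(\tilde q^t)=0$. Differentiating (9) twice and applying $\ell$ gives
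$$\tau''(q^t,\tilde q^t)=\ell\big(D_zE(z_0;\tilde q^t)\,z'(q^t)\big)=\lambda\sum_j\int_IJ_j\,\dot\varphi_j^t\,\tilde q^t(r,\varphi_j(r))\,dr,$$
where $\dot\varphi_j^t$ is the variation caused by $z'(q^t)$. With $\hat\varphi_j=\frac1{2\pi}\int_0^{2\pi}\dot\varphi_j^te^{\mathrm int}\,dt$, this yields
$$M(q,\tilde q)=\lambda\operatorname{Re}\int_Ib\sum_jJ_j\hat\varphi_je^{\mathrm in\varphi_j}\,dr.$$
On an irregular orbit, edge 1 is the only edge of its shape. On a regular orbit, all terms of the sum are equal by property 3. In either case we can choose $b$ with $M(q,\tilde q)\ne0$, provided that
$$J_1\hat\varphi_1\notin S_{\psi_1}.\tag{11}$$
It remains to find $q\in W$ satisfying (11).

**Irregular orbits.** The vectors $E_j=V_j-V_{j-1}$ with $V_2=\dots=V_{m-1}=0$ form a real space of dimension four. Let $Z$ be the space of all $\dot z$ that solve $A\dot z+E=0$ for some such $E$. The kernel of $A$ has dimension one and its range has codimension one, so $\dim Z\ge4$.

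The map $\dot z\mapsto(\dot\mu_1,\dot\mu_2,\dot\varphi_2(1))$ is injective on $Z$. Suppose these three quantities vanish. For $j=3,\dots,m-1$ in turn, we have $E_j=0$ and $\dot h_j^-=\dot h_{j-1}^+=0$. So (6), (7) and (8) give $\dot\varphi_j(1)=0$ and $\dot\mu_j=0$. Finally, $\sum_j\dot\mu_j=\sum_jE_j=0$ gives $\dot\mu_m=0$. It follows that $\dot z\mapsto(\dot\mu_1,\dot\mu_2)$ has rank at least three on $Z$.

The map $(\dot\mu_1,\dot\mu_2)\mapsto\dot\varphi_1(\cdot)$ is also injective. If $\dot\varphi_1\equiv0$, then
$$\frac{\langle x-\mu_1,\dot\mu_1\rangle}{|x-\mu_1|}-\frac{\langle x-\mu_2,\dot\mu_2\rangle}{|x-\mu_2|}$$
is constant along an arc of (3). There the denominators are $f\cosh s-a_0$ and $f\cosh s+a_0$. Use real coordinates in the frame $(e,\mathrm ie)$ and continue the identity to complex $s$. At $\cosh s=a_0/f$ only the first denominator vanishes, and $x-\mu_1$ has coordinates $(b_0^2/f)(-1,\pm\mathrm i)$. The first numerator must vanish for both signs, so $\dot\mu_1=0$. In the same way, $\dot\mu_2=0$.

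The functions $J_1\dot\varphi_1$, $\dot z\in Z$, therefore span at least three real dimensions. So one of them lies outside the span of $\cos\psi_1$ and $\sin\psi_1$. Adding a rotation to $\dot z$ adds only a multiple of $J_1$, so we may take $\dot z\perp\mathrm iz_0$. By $(\ast)$, there is $q\in W$ with $E(z_0;q^t)=-A\dot z\cos nt$. Then $z'(q^t)=\dot z\cos nt$, and (11) holds.

**Regular orbits.** Write $\theta=\pi/m$ and $\rho=\lambda\sin\theta$. Choose $q=q_{n,a}\in W$ with $\int a\,dr=1$, using $(\ast)$ to meet the conditions on the irregular orbits. Put $\omega_j=n(\xi_j+t)$. Since $(n-1)\theta\in2\pi\mathbb Z$, we have $\omega_{j+1}\equiv\omega_j+2\theta\pmod{2\pi}$, and $E(z_0;q^t)$ has components
$$X_j+\mathrm iY_j=\lambda\int_{-\theta}^{\theta}e^{\mathrm i\varphi}\cos(n\varphi+\omega_j)\,d\varphi=\gamma e^{\mathrm i\omega_j},\qquad\gamma=\frac{\lambda\sin2\theta}{n+1}>0.$$
By linearity and property 3, the variation $z'(q^t)$ has the form $\dot\rho_j=R(\omega_j)$, $\dot\xi_j=\Xi(\omega_j)$, where $R$ and $\Xi$ are combinations of sine and cosine. Differentiating $h_j=h_{j+1}$ gives
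$$\dot\varphi_j^t(r)=\frac{\dot\xi_j+\dot\xi_{j+1}}2+(\dot\rho_j-\dot\rho_{j+1})\frac{\sqrt{r^2-2r\rho\cos\theta+\rho^2}+r\cos\theta-\rho}{2r\rho\sin\theta}.$$
Every function in $S_0$ extends holomorphically to $\operatorname{Re}r>0$. The last fraction does not, since it branches at $\rho e^{\pm\mathrm i\theta}$ and $\theta<\pi/2$.

Suppose (11) fails. Since $J_1$ is a positive constant and $S_0$ is closed under conjugation, $\dot\varphi_1^t\in S_0$ for all $t$. Hence $R(\omega)=R(\omega+2\theta)$ for all $\omega$, and so $R=0$. The equations (7) become
$$\tfrac12\lambda\cos\theta\sin2\theta\;\Xi'(\omega)=-\gamma\cos\omega,\qquad\rho\sin^2\theta\;\Xi(\omega)=\gamma\sin\omega.$$
The first makes $\Xi$ a negative multiple of $\sin\omega$ and the second a positive multiple, a contradiction. $\square$

#### A.2.6 Proof of Proposition 1

**Removing the orbits with $m\ge3$.** A real vector space is not a finite union of zero sets of nonzero quadratic forms. By Lemma 4, some $q_1\in W$ has $M(q_1,q_1)\ne0$ on all these orbits. Take a constant $q_0>\max|q_1|$ and put
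$$q=\varepsilon(q_0+q_1)+\varepsilon^2q_2,$$
where $q_2$ has frequencies $n$ and $2n$. By property 2 and the definition of $W$, uniformly in $t$,
$$\tau(q^t)=\varepsilon^2\Big[\tau'(q_2^t)+\tau''(q_0,q_1^t)+\tfrac12\tau''(q_1^t,q_1^t)\Big]+O(\varepsilon^3).$$
The bracket equals $\frac12M(q_1,q_1)$ plus sinusoids of frequencies $n$ and $2n$. On regular orbits the sinusoids vanish by property 3, since $m\nmid2n$. On irregular orbits we cancel them by choosing $q_2$ through $(\ast)$.

Fix a small $\varepsilon>0$. Then $q$ is strictly positive, it is small enough for localization and for (9), and $\tau(q^t)$ never vanishes on any orbit with $m\ge3$. All these conditions survive sufficiently small changes of $q$.

**Removing the orbits with $m=2$.** Choose a real continuous function $b$ with
$$\int b\,dr=0,\qquad\int b\chi_\lambda\,dr=-\frac1{2\pi\lambda}\quad(\lambda\in\Lambda).$$
Add $\beta b(r)\cos\varphi$ to $q$, for a small fixed $\beta>0$. The nonconstant part of $\int q\,dr$ then has only the odd frequency $n\ge3$. Hence, for $u=e^{\mathrm it}$,
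$$\int x\,d\nu_{\lambda,q}=0,\qquad\int\operatorname{sign}\langle u,x\rangle\,x\,d\nu_{\lambda,q}=2\lambda u.\tag{12}$$
Also, the frequency $n$ coefficient of $q$ annihilates $\chi_\lambda$, so
$$\int_I\chi_\lambda(r)\big[q(r,t+\tfrac\pi2)-q(r,t-\tfrac\pi2)\big]\,dr=\frac{\beta\sin t}{\pi\lambda}.\tag{13}$$

For small $\zeta>0$, let
$$q_\zeta=q+\frac{\zeta}{|I|}\Big(\sin\varphi+\frac{3\beta}{16}\sin2\varphi\Big),\qquad\nu=\nu_{\lambda,q_\zeta}.$$
Then $v=\int x\,d\nu=\mathrm i\pi\lambda\zeta\ne0$. By localization, any remaining anchored point has $m=2$ and centers $v/2\pm\rho u$, with $u=e^{\mathrm it}$ and $\rho$ bounded away from zero. It satisfies
$$2\rho u=\int(1_{c_1}-1_{c_2})\,x\,d\nu.\tag{14}$$

Put $S(x)=|x-\mu_1|+|x-\mu_2|$. Writing differences of distances through differences of their squares gives
$$c_1=\Big\{x:\langle u,x\rangle\ge-\tfrac12\langle u,v\rangle\big(S(x)/S(0)-1\big)\Big\}.$$
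In the annulus, the edges are thus within $O(\zeta)$ of the line $u^\perp$. By (12) and (14), $\rho=\lambda+O(\zeta)$. So at radius $r$, the cluster $c_1$ extends beyond each end of the half-circle $|\varphi-t|\le\pi/2$ by the signed angle
$$\tfrac12\langle u,v\rangle\chi_\lambda(r)+O(\zeta^2),\qquad\langle u,v\rangle=\pi\lambda\zeta\sin t.$$

Take the component of (14) along $\mathrm iu$. To first order in $\zeta$, its right side has two contributions. The displacement of the edges contributes $\lambda\zeta\beta\sin^2t$ by (13), since the two terms from the uniform circle cancel. The added density contributes
$$\lambda\zeta\int_0^{2\pi}\operatorname{sign}(\cos\varphi)\sin\varphi\Big(\sin(\varphi+t)+\frac{3\beta}{16}\sin(2\varphi+2t)\Big)d\varphi=\tfrac12\lambda\zeta\beta\cos2t.$$
Therefore $0=\frac12\lambda\zeta\beta+O(\zeta^2)$, uniformly in $t$ and $\lambda\in\Lambda$. This is impossible for small $\zeta$. So $q_\zeta$ proves Proposition 1, and with it Theorem 1. $\square$

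### A.3 Proof of Theorem 2

**Lemma 5.** If $d$ is even, there are odd polynomials $A,B$ and an even polynomial $C$ such that the one-form $A\,dB+dC$ vanishes nowhere on $S^{d-1}$.

Proof. Let $\mathcal C$ be the uniform closure of the forms $\operatorname{Im}(\bar F\,dF)+dC$ on the sphere, where $F$ is smooth, complex and odd, and $C$ is smooth, real and even. Take smooth real functions $f$ odd and $\phi$ even, and put $G=N^{-1/2}fe^{\mathrm iN\phi}$. Then
$$\operatorname{Im}\big((\bar F+\bar G)\,d(F+G)\big)=\operatorname{Im}(\bar F\,dF)+f^2d\phi+d\operatorname{Im}(\bar FG)+2\operatorname{Im}(\bar G\,dF).$$
The third term can be absorbed into $dC$, and the fourth tends to zero as $N\to\infty$. So $\mathcal C$ is closed under adding $f^2d\phi$. By polarization, it is closed under adding $f_1f_2\,d\phi$ for odd $f_1,f_2$.

On the sphere, $u_a\,du_b=\sum_cu_au_c\,d(u_bu_c)$. Hence $\mathcal C$ contains
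$$\sum_{j=1}^{d/2}(u_{2j-1}\,du_{2j}-u_{2j}\,du_{2j-1}),$$
which has length one everywhere. For $F=A+\mathrm iB$ we have $\operatorname{Im}(\bar F\,dF)=2A\,dB-d(AB)$. So smooth functions with the required properties exist. Approximate them in $C^1$ by polynomials of the same parity. $\square$

**The perturbation.** Put
$$\rho_0=\int|x_1|\,p_0,\qquad\omega(x)=\sqrt{1+\|x\|^2/\rho_0^2},\qquad Z=\int_{u^\perp}\omega p_0>0,$$
where $Z$ does not depend on the unit vector $u$. We choose $g$ odd and $h$ even with $\int xg=0$, $\int h=0$ and
$$\int\operatorname{sign}\langle u,x\rangle\,g=-2ZA(u),\qquad\int\operatorname{sign}\langle u,x\rangle\,\omega g=B(u),\qquad\int|\langle u,x\rangle|\,h=C(u).\tag{15}$$

To see that this is possible, recall that the kernel $\operatorname{sign}\langle u,v\rangle$ acts by a nonzero scalar on the spherical harmonics of each odd degree. The kernel $|\langle u,v\rangle|$ does so in each even degree (Groemer, 1996, Section 3.4). Thus $-2ZA$, $B$ and $C$ have polynomial preimages $a,b,c$ on the sphere. Set
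$$g(rv)=g_1(r)a(v)+g_2(r)b(v),\qquad h(rv)=g_3(r)c(v).$$
Here $g_1,g_2,g_3\in C_c^\infty(0,1)$ are dual, under integration, to the linearly independent functions $r^{d-1}$, $r^{d-1}\omega$ and $r^d$.

Let $y$ be the projection of $x$ onto $u^\perp$. Differentiating (15) on the sphere gives
$$\nabla B(u)=2\int_{u^\perp}y\,\omega g,\qquad\nabla C(u)=\int\operatorname{sign}\langle u,x\rangle\,y\,h.$$

**Absence of fixed points.** For small $\varepsilon$, the function $p_\varepsilon=p_0+\varepsilon g+\varepsilon^2h$ is a density with mean zero. Suppose it has fixed points along a sequence $\varepsilon\to0$. Their centers are $\pm\rho u$. With $t=(w_1-w_2)/2$, we have $|t|<\rho$ and
$$c_1=\Big\{x:\langle u,x\rangle\ge-t\sqrt{1+\|y\|^2/(\rho^2-t^2)}\Big\}.$$
By Lemma 1 we may assume convergence to a fixed point of $p_0$. Balance for $p_0$ forces $t\to0$, and then $\rho\to\rho_0$.

Let $\sigma=1_{c_1}-1_{c_2}$. For any continuous $f$ on the ball, extended by zero, dominated convergence gives
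$$\int\big(\sigma-\operatorname{sign}\langle u,x\rangle\big)f=2t\Big(\int_{u^\perp}\omega f+o(1)\Big).$$
The balance condition $\int\sigma p_\varepsilon=0$ and (15) therefore give $t=\varepsilon(A(u)+o(1))$.

The mean condition gives $\int\sigma y\,p_\varepsilon=0$. Here $\int\sigma y\,p_0=0$ by symmetry about the axis $u$, and $\int\operatorname{sign}\langle u,x\rangle\,y\,g=0$ because $g$ is odd. Hence
$$0=\varepsilon t\big(\nabla B(u)+o(1)\big)+\varepsilon^2\big(\nabla C(u)+o(1)\big)=\varepsilon^2\big(A(u)\nabla B(u)+\nabla C(u)+o(1)\big).$$
This contradicts Lemma 5. $\square$

### A.4 Proof of Theorem 3

For $d=1$, split the line into $k$ intervals of equal probability and take their means as centers. Each dividing point lies strictly between two consecutive centers. Choose the successive weight differences to place the ties at these points. This gives a fixed point.

Let $d\ge3$, and let $U\subset\mathbb R^{kd}$ be the open set of tuples of distinct centers.

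**The update map.** For $\mu\in U$ and $s\in[1,2]$, the function
$$w\mapsto\int\min_j\big(\|x-\mu_j\|^s-w_j\big)\,dP$$
attains its maximum on $\sum_jw_j=0$, because it is at most a constant minus $\max_jw_j$. Its partial derivatives are $-P(c_j)$, so a maximizer is balanced.

The resulting partition minimizes the cost $\sum_j\int_{c_j}\|x-\mu_j\|^s\,dP$ among all partitions into equal masses. Any other minimizer must minimize $\|x-\mu_j\|^s-w_j$ at almost every $x$. Since ties are null, the balanced partition is unique up to $P$-null sets.

Let $T_s(\mu)$ be its tuple of means. Normalized balancing weights are locally bounded, and their limits are balancing. So uniqueness implies that $T_s(\mu)$ is continuous in $(s,\mu)$.

**The index.** We use two standard facts about the fixed point index on an open subset $U$ of Euclidean space (Dold, 1972, Chapter VII, Sections 5 and 6). It is invariant under homotopies whose total fixed point set is compact. For a map of $U$ into a compact subset of $U$, it equals the Lefschetz number.

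By Lemma 1, the set $\{(s,\mu)\in[1,2]\times U:T_s(\mu)=\mu\}$ is compact. So $T_1$ and $T_2$ have the same index.

For $s=2$, the clusters $c_i$ and $c_j$ lie on opposite sides of a hyperplane normal to $\mu_i-\mu_j$. Since $P$ has a density and bounded support, there is $\delta>0$ such that the $\delta$-neighborhood of every hyperplane has mass at most $1/(2k)$. Therefore
$$\langle T_2(\mu)_i-T_2(\mu)_j,\ \mu_i-\mu_j\rangle\ge\delta\|\mu_i-\mu_j\|.$$
So $T_2$ maps $U$ into a compact subset of $U$, and the straight-line homotopy from the identity to $T_2$ stays in $U$. The index is thus the Euler characteristic of $U$.

The Poincaré polynomial of $U$ is $\prod_{j=1}^{k-1}(1+jt^{d-1})$ (Fadell and Husseini, 2001). For odd $d$, its value at $t=-1$ is $k!\ne0$. Hence $T_1$ has a fixed point, and together with its balancing weights this is a diagram with zero drift. $\square$
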